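\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}

\newcommand{\sN}{\mathcal{N}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}
\newcommand{\uh}{\underline{h}}

\begin{document}
\title{A direct proof of scalability for nonlinear network systems with delays and disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the scalability theorem of Xie, Russo and Middleton. The theorem concerns nonlinear networks with a bounded time-varying delay and bounded disturbances. It assumes that the couplings vanish along a desired solution and that, at each agent, delay-free contraction outweighs the delayed couplings. Its conclusion is an error bound that does not depend on the number of agents. We obtain the same bound, under the same hypotheses, by applying the scalar mean value theorem to one agent at one instant. Neither a Halanay inequality nor an estimate for matrix measures of block matrices is needed. We then adapt the argument to link-dependent delays, under a stronger condition on the delayed couplings, and to Cohen-Grossberg networks, under analogous derivative bounds.
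\end{abstract}

\section{Introduction}

Vehicle platoons, robot formations and neural networks are often enlarged after their protocols have been designed. A stability estimate is of limited use for such systems if its constants deteriorate whenever an agent is added. One therefore asks for \emph{scalability}: a single bound on the deviation of every agent, valid for every network size.

Xie, Russo and Middleton \cite[Proposition 1]{XRM} established such a bound for heterogeneous nonlinear agents subject to disturbances and to a bounded communication delay. Their hypotheses are imposed agent by agent, but their proof passes through the stacked dynamics of the whole network and relies on two imported results. We show that the hypotheses can be used directly, at an agent that exceeds the claimed bound by a record amount.

\subsubsection*{Related work}
scalability grew out of string stability \cite{SH}, and an input-to-state version for delay-free networks appears in \cite{BK}. The proof in \cite{XRM} has four stages:
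\begin{enumerate}
\item[(a)] the error dynamics is written with $nN\times nN$ matrices of averaged Jacobians, following \cite{DH};
\item[(b)] the Dini derivative of a composite norm of the error is bounded by an induced matrix measure and norm;
\item[(c)] these are estimated by a block-matrix result from \cite{RdBS};
\item[(d)] the generalized Halanay inequality of \cite{WYW} is applied.
\end{enumerate}
We know of no simpler earlier proof, and the later extension \cite{XR} goes through the same stages. Halanay-type inequalities do have elementary proofs, see e.g. \cite[Lemma 1]{Zhang}, in which one enlarges the bound, excludes a first crossing and passes to a limit. Inserting such a proof in (d) leaves (a)--(c) in place. A Razumikhin condition for scalability in discrete time is given in \cite{ZWY}.

The devices used below are classical. Showing that a maximum over past times cannot increase is the idea of Razumikhin's method \cite[Chapter 5]{HVL}. The closest use of it that we know is by Lu and Chen \cite{LC}, who take the running maximum of a weighted $\infty$-norm in delayed networks of scalar neurons. Comparison with an explicit exponential is common for delay systems, see e.g. \cite{Ngoc,SonHong}. Subtracting a supersolution and examining a positive maximum is the usual way to apply a maximum principle \cite{PW}.

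\subsubsection*{Statement of the contributions}
we consider the largest amount by which any agent has so far exceeded the claimed bound, and show that this quantity cannot have a positive derivative. In particular:
\begin{itemize}
\item we prove \cite[Proposition 1]{XRM} with its original hypotheses, rate and gain. One tangency and one use of the mean value theorem replace (a)--(d). The proof needs no auxiliary lemma, no perturbation of the bound and no continuity of the delay;
\item we show that small changes to the proof cover bounded link-dependent delays, if the delayed Jacobians are bounded link by link, and also the Cohen-Grossberg result that is proved separately in \cite{XRM}.
\end{itemize}
The main theorem is due to \cite{XRM}; our contribution to it is the proof.

\section{Mathematical preliminaries}

We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the matrix norm that it induces, and $\mu_2(A)$ for the largest eigenvalue of $(A+A^T)/2$. For a unit vector $v$ and any vector $y$,
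\begin{equation}\label{eq:lin}
v^TAv\le\mu_2(A),\qquad v^TAy\le\norm{A}\,\abs{y}.
\end{equation}
The Jacobian of a map with respect to its $k$-th argument is indicated by $\partial_k$, and $\norm{d}_{\sL_\infty}:=\sup_{t\ge0}\abs{d(t)}$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Beyond (\ref{eq:lin}) and elementary calculus, we only use that a locally absolutely continuous function is differentiable almost everywhere and is the integral of its derivative.

\section{Statement of the control problem}

The model is that of \cite{XRM}. For $i=1,\ldots,N$ and $t\ge0$, the state $x_i\in\R^n$ and the output $y_i$ of agent $i$ obey
\begin{equation}\label{eq:dyn}
\dot x_i=f_i(x_i,t)+u_i(t)+b_i(x_i,t)d_i(t),\quad y_i=g_i(x_i).
\end{equation}
The disturbances $d_i$ are piecewise continuous and bounded, and $\norm{b_i(x_i,t)}\le\bar b$ for a constant $\bar b>0$. The delay satisfies $0\le\tau(t)\le\tau_0<+\infty$. With $t_\tau:=t-\tau(t)$, the protocol is
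\begin{equation}\label{eq:prot}
\begin{split}
u_i(t)={}&\sum_{j\in\sN_i}h_{ij}(x_i(t),x_j(t),t)\\
&+\sum_{j\in\sN_i}h^{(\tau)}_{ij}(x_i(t_\tau),x_j(t_\tau),t)\\
&+\sum_{l\in\sL_i}\uh_{il}(x_i(t),x_l(t),t)\\
&+\sum_{l\in\sL_i}\uh^{(\tau)}_{il}(x_i(t_\tau),x_l(t_\tau),t).
\end{split}
\end{equation}
Here $\sN_i$ and $\sL_i$ are the finite, possibly empty, sets of neighbours and leaders of agent $i$, and the leader signals $x_l$ are given. The maps $f_i$ and the couplings are continuously differentiable in their state arguments.

A \emph{solution} is continuous on $[-\tau_0,+\infty)$, is locally absolutely continuous on $[0,+\infty)$, and satisfies (\ref{eq:dyn})--(\ref{eq:prot}) for almost every $t\ge0$. This includes classical and piecewise $C^1$ solutions.

\subsection{Control goal}
Fix a desired solution with $\dot x_i^d=f_i(x_i^d,t)$ for $t\ge0$, extended by $x_i^d(s)=x_i^d(0)$ on $[-\tau_0,0]$. Set $z_i:=x_i-x_i^d$ and
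\[
M:=\max_i\max_{-\tau_0\le s\le0}\abs{z_i(s)},\qquad D:=\max_i\norm{d_i}_{\sL_\infty}.
\]

\begin{Definition}[from \cite{XRM}]\label{def:siss}
The network is $\sL_\infty$-scalable-Input-to-State Stable ($\sL_\infty$-sISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, independent of $N$, such that every solution satisfies
\[
\max_i\abs{z_i(t)}\le\beta(M,t)+\gamma(D),\qquad t\ge0.
\]
It is $\sL_\infty$-scalable-Input-Output Stable ($\sL_\infty$-sIOS) if a bound of this form holds for $\max_i\abs{y_i(t)-g_i(x_i^d(t))}$.
\end{Definition}

The delay, the constant $\bar b$ and the constants in the conditions below are understood to be the same for all $N$.

\section{Technical results}

The conditions involve the following $n\times n$ matrices, which are functions of $t$ and of the states of agent $i$, its neighbours and its leaders:
\begin{align*}
P_i&:=\partial_1f_i+\sum_{l\in\sL_i}\partial_1\uh_{il}+\sum_{j\in\sN_i}\partial_1h_{ij},&
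P_{ij}&:=\partial_2h_{ij},\\
Q_i&:=\sum_{l\in\sL_i}\partial_1\uh^{(\tau)}_{il}+\sum_{j\in\sN_i}\partial_1h^{(\tau)}_{ij},&
Q_{ij}&:=\partial_2h^{(\tau)}_{ij}.
\end{align*}

\begin{Proposition}[Xie, Russo and Middleton]\label{prop:main}
Let $0<\us<\os<+\infty$. Suppose that network (\ref{eq:dyn})--(\ref{eq:prot}) satisfies, for every $i$ and $t\ge0$:
\begin{enumerate}
\item[\bf(i)] each coupling term in (\ref{eq:prot}) is zero when all agents follow the desired solution;
\item[\bf(ii)] $\mu_2(P_i)+\sum_{j\in\sN_i}\norm{P_{ij}}\le-\os$ for all states;
\item[\bf(iii)] $\norm{Q_i}+\sum_{j\in\sN_i}\norm{Q_{ij}}\le\us$ for all states.
\end{enumerate}
Let $\lambda(t)$ be the real root of $\lambda-\os+\us e^{\lambda\tau(t)}=0$ and let $\hat\lambda:=\inf_{t\ge0}\lambda(t)$. Then $\hat\lambda>0$ and, for every $N$, every solution and every $t\ge0$,
\begin{equation}\label{eq:bound}
\max_i\abs{z_i(t)}\le w(t):=Me^{-\hat\lambda t}+\frac{\bar b\,D}{\os-\us}.
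\end{equation}
In particular, the network is $\sL_\infty$-sISS.
\end{Proposition}

\begin{Remark}
The proof can be pictured as follows. Surround each desired trajectory by a tube of radius $w(t)$, and widen all the tubes by the least amount $V(t)$ that makes them contain the motion up to time $t$. For $V$ to grow, some agent must be pushing against the wall of its tube. At that moment all the errors that act on this agent, present or delayed, lie inside the widened tubes, and (ii)--(iii) show that it cannot push.
\end{Remark}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The expression $\lambda-\os+\us e^{\lambda\tau}$ is negative at $\lambda=0$, increases strictly and without bound in $\lambda$, and is nondecreasing in $\tau$ for $\lambda\ge0$. Hence $\lambda(t)\ge\hat\lambda\ge\lambda_0>0$, where $\lambda_0$ is its zero for $\tau=\tau_0$, and $\us e^{\hat\lambda\tau(t)}-\os\le-\hat\lambda$. Define $w$ by (\ref{eq:bound}) on all of $[-\tau_0,+\infty)$. Multiplying the last inequality by $Me^{-\hat\lambda t}$ gives
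\begin{equation}\label{eq:super}
-\os w(t)+\us w(t_\tau)+\bar bD\le\dot w(t),\qquad t\ge0.
\end{equation}

\emph{The tangency.} For $t\ge0$, let
\[
V(t):=\max\Big\{0,\ \max_j\max_{-\tau_0\le s\le t}\big(\abs{z_j(s)}-w(s)\big)\Big\}.
\]
We must show that $V\equiv0$. We have $V(0)=0$, since $w\ge M$ on $[-\tau_0,0]$. Also, $V$ is nondecreasing and locally absolutely continuous, because its increase over an interval is at most the integral of $\abs{\dot w}+\sum_j\abs{\dot z_j}$ over that interval.

Suppose that $V\not\equiv0$. Then $\dot V>0$ on a set of positive measure, so we can fix $t>0$ at which $\dot V(t)>0$ and (\ref{eq:dyn}) holds for all agents. As $V(t)>V(s)\ge0$ for all $0\le s<t$, the maximum defining $V(t)$ is attained at $s=t$, by some agent $i$. Put $r:=w(t)+V(t)$ and $r_\tau:=w(t_\tau)+V(t)$. Then, for some unit vector $v$ and all $j$,
\begin{equation}\label{eq:tube}
z_i(t)=rv,\qquad\abs{z_j(t)}\le r,\qquad\abs{z_j(t_\tau)}\le r_\tau.
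\end{equation}
The function $w+V-v^Tz_i$ is nonnegative and vanishes at $t$. Its derivative at $t$ is therefore zero:
\begin{equation}\label{eq:touch}
\dot w(t)+\dot V(t)=v^T\dot z_i(t).
\end{equation}

\emph{The mean value step.} For $\theta\in[0,1]$, let $F(\theta)$ be the value of $f_i+u_i$ at time $t$ when each agent trajectory $x_j$ is replaced by $x_j^d+\theta z_j$, the leaders being unchanged. By (i), $F(0)=\dot x_i^d(t)$, so that $\dot z_i(t)=F(1)-F(0)+b_id_i$. The chain rule gives
\begin{align*}
F'(\theta)={}&P_iz_i(t)+\sum_{j\in\sN_i}P_{ij}z_j(t)\\
&+Q_iz_i(t_\tau)+\sum_{j\in\sN_i}Q_{ij}z_j(t_\tau),
\end{align*}
with the $P$'s evaluated at the interpolated present states and the $Q$'s at the interpolated delayed states. By (\ref{eq:lin}) and (\ref{eq:tube}), and then by (ii) and (iii),
\begin{equation}\label{eq:mv}
\begin{split}
v^TF'(\theta)\le{}&\Big(\mu_2(P_i)+\sum_{j\in\sN_i}\norm{P_{ij}}\Big)r\\
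&+\Big(\norm{Q_i}+\sum_{j\in\sN_i}\norm{Q_{ij}}\Big)r_\tau\\
\le{}&-\os r+\us r_\tau.
\end{split}
\end{equation}
By the mean value theorem, $v^T(F(1)-F(0))$ obeys the same bound. Using (\ref{eq:touch}) and then (\ref{eq:super}), we get
\begin{align*}
\dot w(t)+\dot V(t)&\le-\os r+\us r_\tau+\bar bD\\
&\le\dot w(t)-(\os-\us)V(t).
\end{align*}
This contradicts $\dot V(t)>0$ and proves (\ref{eq:bound}). The two terms of $w$ are the functions $\beta$ and $\gamma$ of Definition \ref{def:siss}.
\end{proof}

\begin{Remark}
Taking one maximum over both agents and past times gives (\ref{eq:tube}), which controls the neighbours and the delay together. This is why stages (c) and (d) are not needed. The dynamics enters only through the real number $v^T\dot z_i(t)$, so (a) and (b) are not needed either. Finally, choosing $t$ where $\dot V>0$ supplies the strict inequality that a first-crossing argument obtains by enlarging the bound. It also lets us avoid the instants at which the solution is not differentiable.
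\end{Remark}

\begin{Remark}
The proof applies unchanged to a solution defined only on $[-\tau_0,T)$. It therefore also excludes blow-up in finite time.
\end{Remark}

The output estimate follows as in \cite[Proposition 2]{XRM}.

\begin{Proposition}
Under the hypotheses of Proposition \ref{prop:main}, suppose that the $g_i$ have a common Lipschitz constant $k>0$, independent of $N$. Then the network is $\sL_\infty$-sIOS.
\end{Proposition}
\begin{proof}
By (\ref{eq:bound}), $\abs{y_i(t)-g_i(x_i^d(t))}\le kw(t)$ for all $i$.
\end{proof}

\section{Using the argument for other network systems}

The proof of the main theorem is complete. This section records two variants, each obtained by changing a few of its lines.

\subsection{Link-dependent delays}

Heterogeneous delays are listed as future work in \cite{XRM}, and are treated by composite norms in \cite{XR} for multiplex integral protocols. In the argument above, it only matters that each delayed error lies inside its tube.

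\begin{Proposition}
Let each delayed coupling in (\ref{eq:prot}) have its own time-varying delay, with values in $[0,\tau_0]$. Let $0<\us<\os<+\infty$, assume (i) for these delays and (ii), and replace (iii) by
\begin{equation}\label{eq:links}
\begin{split}
&\sum_{j\in\sN_i}\sup\big(\norm{\partial_1h^{(\tau)}_{ij}}+\norm{\partial_2h^{(\tau)}_{ij}}\big)\\
&\qquad+\sum_{l\in\sL_i}\sup\norm{\partial_1\uh^{(\tau)}_{il}}\le\us
\end{split}
\end{equation}
for all $i$ and $t\ge0$, each supremum being over the state arguments. Then (\ref{eq:bound}) holds with $\hat\lambda$ replaced by the positive root $\lambda_0$ of $\lambda-\os+\us e^{\lambda\tau_0}=0$.
\end{Proposition}
\begin{proof}
With rate $\lambda_0$, inequality (\ref{eq:super}) holds with $t-\tau_0$ in place of $t_\tau$. Define $V$, and choose $t$, $i$, $v$ and $r$, as before. Since $w$ is nonincreasing, every delayed error has norm at most $r_\tau:=w(t-\tau_0)+V(t)$. By (\ref{eq:links}), the delayed terms of $v^TF'(\theta)$ sum to at most $\us r_\tau$. Thus $v^TF'(\theta)\le-\os r+\us r_\tau$, and the same contradiction follows.
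\end{proof}

\subsection{Cohen-Grossberg recurrent neural networks}

Consider scalar neurons governed by
\begin{equation}\label{eq:cg}
\begin{split}
\dot x_i=p_i(x_i)\Big(&-c_i(x_i)+\sum_{j=1}^Na_{ij}g_j(x_j)\\
&+\sum_{j=1}^Nb_{ij}g_j^{(\tau)}(x_j(t_\tau))+u_i+d_i(t)\Big).
\end{split}
\end{equation}
In this subsection $a_{ij}$, $b_{ij}$ and $u_i$ are constants, and $c_i$ and the activation functions $g_j$, $g_j^{(\tau)}$ are $C^1$. The desired solution is a constant vector $x^*$, so that $z_i=x_i-x_i^*$.

\begin{Proposition}\label{prop:cg}
Let $0<\us<\os<+\infty$ and $\underline p>0$. Suppose that, for every $i$ and all states, $p_i\ge\underline p$ and:
\begin{enumerate}
\item[\bf C1] the bracket in (\ref{eq:cg}) vanishes at $x^*$ when $d_i=0$;
\item[\bf C2] $-c_i'(x_i)+a_{ii}g_i'(x_i)+\sum_{j\ne i}\abs{a_{ij}g_j'(x_j)}\le-\os$;
\item[\bf C3] $\sum_j\abs{b_{ij}(g_j^{(\tau)})'(x_j)}\le\us$.
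\end{enumerate}
Let $\lambda>0$ satisfy $\lambda\le\underline p(\os-\us e^{\lambda\tau(t)})$ for all $t\ge0$, as every sufficiently small $\lambda>0$ does. Then the network is $\sL_\infty$-sISS, with
\[
\max_i\abs{z_i(t)}\le Me^{-\lambda t}+\frac{D}{\os-\us},\qquad t\ge0.
\]
\end{Proposition}
\begin{proof}
Let $w$ be the right-hand side. Define $V$, and choose $t$, $i$, $v$, $r$ and $r_\tau$, as in the proof of Proposition \ref{prop:main}. Let $F(\theta)$ be the bracket in (\ref{eq:cg}), without $d_i$, evaluated along $x^*+\theta z$. Then $F(0)=0$ by C1, while C2 and C3 give $vF'(\theta)\le-\os r+\us r_\tau$ as in (\ref{eq:mv}). Hence
\[
\dot w(t)+\dot V(t)\le p_i(x_i(t))\,(-\os r+\us r_\tau+D).
\]
The last factor equals $-Me^{-\lambda t}(\os-\us e^{\lambda\tau(t)})-(\os-\us)V(t)$, which is at most $\dot w(t)/\underline p\le0$. Since $p_i\ge\underline p$, the product is at most $\dot w(t)$. This contradicts $\dot V(t)>0$.
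\end{proof}

\begin{Remark}
Proposition \ref{prop:cg} implies \cite[Proposition 4]{XRM}, which also assumes $p_i\le\bar p$ and $\bar p\us<\underline p\os$. The rate obtained there is an admissible $\lambda$ here, and the gain obtained there, $\bar p/(\underline p\os-\bar p\us)$, is at least $1/(\os-\us)$. For earlier Razumikhin arguments on the stability of Cohen-Grossberg networks, see \cite{WZ}.
\end{Remark}

\section{Conclusions and discussion}

We proved the scalability theorem of \cite{XRM}, with unchanged hypotheses and constants, by showing that the running excess over the claimed bound cannot grow. The network size never enters the estimate, because the dynamics of only one agent is examined. The argument uses nothing about a delayed error except its size. It therefore does not address networks whose stability relies on the delay being small, for which conditions other than (ii)--(iii) are needed.

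\end{document}
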